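# A Short Proof of the Shrinkage Plot Theorem for Spike and Slab Gene Selection

Claude

*Autonomous unpublished manuscript*

Ishwaran and Rao (2005a) proved that, in their rescaled spike and slab model, a gene effect is nonzero exactly when its Zcut statistic diverges and its posterior variance tends to 1. Their argument bounds ratios of integrals obtained from an exact posterior formula. We give a short proof that estimates no integrals. One function of the parameters has the same chi-squared posterior distribution for every dataset. Jensen's inequality turns this fact into a finite-sample bound on the amount of shrinkage, and the theorem follows with its original rates. The assumptions are the original ones: an orthogonal design, a working variance fixed at 1, nonvanishing group proportions, and independent errors with a common variance and bounded fourth moments. For normal errors, we also give a direct proof of the accompanying oracle risk theorem, with explicit hypervariances.

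KEY WORDS: Hypervariance; Jensen's inequality; Pivot; Risk misclassification; Selective shrinkage; Zcut.

## 1. INTRODUCTION

A microarray study of several stages of a disease produces tens of thousands of estimated gene effects, most of which are noise. A useful Bayesian procedure should pull the noise toward zero and leave the real effects nearly intact. Ishwaran and Rao (2005a), hereafter IR, call this behavior *selective shrinkage*. They select genes from a *shrinkage plot*, which displays a scaled posterior mean, called Zcut, against the posterior variance.

The theory in IR culminates in their Theorem 4, which justifies this plot. It says that the point representing an effect moves off to infinity at height 1 if and only if the effect is nonzero, and it gives a rate for the posterior variance of the shrinkage factor. We take this as their main theorem and prove it from the definition of the model.

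### 1.1 Earlier Arguments

The original proof has three stages. First, the posterior mean of the shrinkage factor, given a complexity parameter, is written as a ratio of integrals (IR, thm. 3). Next, the numerator and denominator of a transformed ratio are compared with incomplete gamma integrals, uniformly in the complexity parameter (IR, cor. 1). Finally, the comparison is repeated for the second moment and combined with a variance decomposition. Related statements for orthogonal regression were given by Ishwaran and Rao (2005b, thm. 6) and by Ishwaran and Papana (2008, thm. 2.1), who refer to the argument of IR.

A second route starts from the fact that each effect has a mixture of Student $t$ distributions as its prior. That heavy-tailed priors give way to large observations is classical (Dawid 1973; O'Hagan 1979; Pericchi and Smith 1992). A recent version is due to Kulkarni, DasGupta, and Vidakovic (2026, thm. 5), who expand the posterior mean by analyzing the tail of a Gaussian convolution. This route also rests on asymptotic estimates of integrals. To recover the variance rate in IR, it would have to be carried to second order and made to accommodate the data-dependent mixture weights.

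### 1.2 Contributions and Outline of the Article

Our proof uses only the normal conditional distribution of an effect and the gamma conditional distribution of its precision. Both are standard, and both appear in the Gibbs sampler of Ishwaran and Rao (2005b). Bounding moments through such conditionals is also familiar from convergence proofs for Gibbs samplers (see, e.g., Abrahamsen and Hobert 2017; Awadelkarim, Bolin, Jin, Simas, and Wallin 2026). What appears to be new is their combination in inequality (A.1), which bounds the shrinkage by a conditional moment of a pivot.

Section 2 defines the model, whose working variance is fixed at 1 as in IR's theorem. Sections 3 and 4 state the results, Section 5 discusses their scope, and the Appendix contains the proofs. The contributions are as follows:

1. A single inequality, with an explicit constant, controls the shrinkage of every effect for every dataset on which the model is defined (Thm. 1).

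2. Under IR's moment and sample size conditions, this inequality yields their Theorem 4 and Corollary 1 in full (Thm. 2). Their exact posterior formula is not needed.

3. For normal errors, a bound on a density proves IR's oracle risk theorem (their Thm. 2). It supplies explicit hypervariances and removes the lower limit on the cutoff (Thm. 3).

## 2. RESCALED SPIKE AND SLAB MODELS

### 2.1 The Multigroup Data

There are $M$ genes and $n>g$ samples, divided into $g$ nonempty groups of sizes $n_1,\ldots,n_g$. Sample $i$ belongs to group $\mathscr G_i$, and group $g$ is the baseline. The data follow

$$
Y_{i,j}=\theta_j+\sum_{k=1}^{g-1}\beta_{k,j,0}\,\mathbb I\{\mathscr G_i=k\}+\varepsilon_{i,j},\qquad i=1,\ldots,n,\quad j=1,\ldots,M, \tag{1}
$$

where the $\beta_{k,j,0}$ are fixed true effects. Write $\overline Y_{k,j}$ for the mean of gene $j$ in group $k$, and set

$$
\widehat\sigma_N^2=\frac1{(n-g)M}\sum_{i,j}(Y_{i,j}-\overline Y_{\mathscr G_i,j})^2,
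\qquad
z_{k,j}=\frac{\sqrt{n_k}\,(\overline Y_{k,j}-\overline Y_{g,j})}{\widehat\sigma_N}.
$$

The procedure is defined whenever $\widehat\sigma_N>0$.

### 2.2 The Hierarchy

Let $N=(n-n_g)M$. The nonbaseline observations for gene $j$ are rescaled to $\sqrt N(Y_{i,j}-\overline Y_{g,j})/\widehat\sigma_N$ and collected in a vector $\mathbf Y_j^*$. The working model treats these vectors as independent $\mathrm N(\mathbf X_j\boldsymbol\beta_j,N\mathbf I)$, where column $k$ of $\mathbf X_j$ is $(N/n_k)^{1/2}$ times the indicator of group $k$. We have $\mathbf X_j^t\mathbf X_j=N\mathbf I$, and the coordinates of $\mathbf X_j^t\mathbf Y_j^*/N$ are the $z_{k,j}$. The working likelihood is therefore proportional to

$$
\prod_{k,j}\exp\{-(z_{k,j}-\beta_{k,j})^2/2\}. \tag{2}
$$

The prior, with independent draws at each level, is

$$
\begin{aligned}
(\beta_{k,j}\mid I_{k,j},\tau_{k,j}^2)&\sim \mathrm N(0,\gamma_{k,j}),\qquad \gamma_{k,j}=I_{k,j}\tau_{k,j}^2,\\
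\tau_{k,j}^{-2}&\sim\text{gamma}(a_1,a_2),\\
(I_{k,j}\mid w_k)&\sim(1-w_k)\delta_{v_0}+w_k\delta_1,\\
w_k&\sim\text{uniform}[0,1].
\end{aligned} \tag{3}
$$

Here $a_1>0$ is the shape, $a_2>0$ is the rate, and $0<v_0\le1$. IR use $a_1=5$, $a_2=50$, and $v_0=.005$.

A star on $\mathbb E$ or $\operatorname{var}$ refers to the posterior under (2) and (3). The symbols $\mathbb P$ and $O_p$ refer to sampling under (1). When only one pair $(k,j)$ is involved, we drop its subscripts.

### 2.3 Zcut and the Posterior Variance

The shrinkage factor is $\nu=\gamma/(1+\gamma)$. Completing the square in $\beta$ gives

$$
(\beta\mid\gamma,\mathbf Y^*)\sim\mathrm N(\nu z,\nu). \tag{4}
$$

The Zcut statistic is defined as $\widehat\beta^*=(1+n_k/n_g)^{-1/2}\,\mathbb E^*(\beta)$. By (4), the two coordinates of the shrinkage plot are

$$
\widehat\beta^*=(1+n_k/n_g)^{-1/2}\,z\,\mathbb E^*(\nu),
\qquad
\operatorname{var}^*(\beta)=\mathbb E^*(\nu)+z^2\operatorname{var}^*(\nu). \tag{5}
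$$

## 3. SELECTIVE SHRINKAGE

Both quantities in (5) are controlled once we know that $1-\nu$ is of order $z^{-2}$ in posterior mean square. The reason that this holds is that

$$
Q=\frac{2a_2I+\beta^2}{\gamma} \tag{6}
$$

is a pivot: its posterior distribution is $\chi^2_{2a_1+1}$, whatever the data. A large value of $|z|$ pushes $\beta^2$ up. Because the distribution of $Q$ cannot move, $\gamma$ must rise with it. The following theorem makes this precise.

**Theorem 1.** Consider the model (2)–(3). Let $c=2a_2v_0$, and define $K>1$ by

$$
K^2=\mathbb E\{(U+U^2/c)^2\},\qquad U\sim\chi^2_{2a_1+1}.
$$

For every dataset with $\widehat\sigma_N>0$ and every pair $(k,j)$,

$$
z^4\,\mathbb E^*\{(1-\nu)^2\}\le K^2. \tag{7}
$$

Consequently, if $z\ne0$, then

$$
0\le1-\mathbb E^*(\nu)\le\frac K{z^2},\qquad
\operatorname{var}^*(\nu)\le\frac{K^2}{z^4},\qquad
|\operatorname{var}^*(\beta)-1|\le\frac{K^2}{z^2}. \tag{8}
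$$

The constant depends only on the three hyperparameters. It does not depend on the sample sizes, the number of genes, or the data from the other genes.

### 3.1 Shrinkage Plots and Risk Consistency

To pass from (8) to a limit theorem, we need only the order of magnitude of $z$. The next result is IR's Theorem 4 together with their Corollary 1.

**Theorem 2.** Suppose that the errors in (1) are independent, with mean 0, common variance $\sigma_0^2>0$, and fourth moments at most $A_0<\infty$. Suppose that $n\to\infty$ and $n_k/n\to\Pi_{k,0}>0$ for $k=1,\ldots,g$. Then, for the model (2)–(3) and each fixed pair $(k,j)$,

$$
\big(|\widehat\beta^*_{k,j}|,\ \operatorname{var}^*(\beta_{k,j})\big)\xrightarrow{\mathrm p}(\infty,1)
\quad\text{if and only if}\quad\beta_{k,j,0}\ne0.
$$

Moreover, if $\beta_{k,j,0}\ne0$, then

$$
\mathbb E^*(\nu_{k,j})=1+O_p(n_k^{-1}),\qquad
\operatorname{var}^*(\nu_{k,j})=O_p(n_k^{-2}),\qquad
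\operatorname{var}^*(\beta_{k,j})=1+O_p(n_k^{-1}).
$$

The proof shows that Zcut is bounded in probability for a zero effect and grows at the exact rate $\sqrt n$ for a nonzero effect. For fixed $M$, any cutoff that tends to infinity more slowly than $\sqrt n$ therefore makes the expected number of misclassifications tend to 0.

*Remark 1.* IR's Theorem 3 plays no part in our proof, but we recall its derivation for completeness. Let $f(\cdot\mid w_k)$ be the prior density of $\gamma$, which mixes the densities of $v_0\tau^2$ and $\tau^2$ with weights $1-w_k$ and $w_k$. Given the complexity parameters, the posterior factors over the pairs $(k,j)$. Integrating out $\beta$ leaves a density for $\gamma$ proportional to $(1+\gamma)^{-1/2}e^{\nu z^2/2}f(\gamma\mid w_k)$. Because $d\gamma=(1-\nu)^{-2}d\nu$, the density of $\nu$ is proportional to

$$
e^{\nu z^2/2}(1-\nu)^{-3/2}f\big(\nu/(1-\nu)\mid w_k\big).
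$$

The mean of this density is their formula (12), in which $\xi^2=z^2/2$. This calculation is theirs.

## 4. ORACLE RISK PERFORMANCE

IR also compare Zcut with the usual $Z$-test when the hypervariances are fixed by an oracle. For fixed $\gamma$, the two statistics are

$$
\widehat\beta=(1+n_k/n_g)^{-1/2}z
\qquad\text{and}\qquad
\widehat\beta^*=\nu\widehat\beta .
$$

Each rule declares an effect nonzero when the absolute value of its statistic is at least $C$. For a set $\mathscr A$ of pairs $(k,j)$, let $R(\mathscr A,C)$ and $R^*(\mathscr A,C)$ be the expected numbers of misclassifications in $\mathscr A$ made by the $Z$-test and by Zcut.

**Theorem 3.** Suppose that the errors in (1) are iid $\mathrm N(0,\sigma_0^2)$ with $\sigma_0^2>0$. Fix $0<C_2<\infty$. Let $p=M(g-1)$, and let $h$ be the value at $2C_2$ of the Student $t$ density with $(n-g)M$ degrees of freedom. Set

$$
\gamma_{k,j}=1\ \text{ if }\beta_{k,j,0}=0,
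\qquad
\gamma_{k,j}=p/h\ \text{ otherwise}.
$$

If $\mathscr A$ contains $s\ge1$ zero effects, then

$$
R(\mathscr A,C)-R^*(\mathscr A,C)\ge(2s-1)hC>0
\qquad\text{for all }0<C\le C_2 .
$$

Taking $\mathscr A$ to be the effects of one gene gives IR's Theorem 2, which is stated for $C_1\le C\le C_2$ with $C_1>0$. Taking all pairs gives the total risk comparison over the same cutoffs. The idea of an oracle with one value for zero effects and another for nonzero effects is due to IR, who choose the second value by a limiting argument. Our version needs no limit, and its oracle uses only the locations of the zeros.

## 5. DISCUSSION

The pivot removes the need to compare a posterior integral with its normalizing constant. It also removes the need to follow the complexity parameters, because the proof uses nothing about the indicators except that $I_{k,j}\ge v_0$ and that they are a priori independent of the $\tau_{k,j}$. Theorems 1 and 2 therefore hold unchanged for a shared complexity parameter, or for any other prior on the indicators with these two properties.

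The argument does rely on gamma conjugacy, so it does not replace the general theory of heavy-tailed priors. We have also made no attempt to optimize the constant. For IR's hyperparameters $K$ is about 393, so (8) is informative only for large $|z|$. Finally, like IR's theorem, our results fix the working variance at 1 and do not cover the version of the model in which it has a prior.

## APPENDIX: PROOFS

### Proof of Theorem 1

The precision $t=\tau^{-2}$ appears only in its own prior and in the prior of $\beta$. Given the data and all of the other parameters, its density is therefore proportional to

$$
t^{a_1-1}e^{-a_2t}\times t^{1/2}e^{-t\beta^2/(2I)} .
$$

This is a gamma density with shape $a_1+1/2$ and rate $a_2+\beta^2/(2I)$. The variable $Q$ in (6) is $t$ multiplied by twice this rate, so its conditional distribution is $\chi^2_{2a_1+1}$. That distribution does not involve the conditioning variables, and hence it is also the posterior distribution of $Q$.

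Because $I\ge v_0$, definition (6) gives $1/\gamma\le Q/c$ and $\beta^2/\gamma\le Q$. By (4), $(\nu z)^2\le\mathbb E^*(\beta^2\mid\gamma)$. Thus

$$
z^2(1-\nu)
=\Big(1+\frac1\gamma\Big)\frac{(\nu z)^2}{\gamma}
\le\mathbb E^*\Big\{\Big(1+\frac1\gamma\Big)\frac{\beta^2}{\gamma}\,\Big|\,\gamma\Big\}
\le\mathbb E^*\big(Q+Q^2/c\mid\gamma\big). \tag{A.1}
$$

Square both ends, apply Jensen's inequality on the right, and average over $\gamma$. The result is

$$
z^4\,\mathbb E^*\{(1-\nu)^2\}\le\mathbb E^*\{(Q+Q^2/c)^2\}=K^2,
$$

which is (7).

Both $\{\mathbb E^*(1-\nu)\}^2$ and $\operatorname{var}^*(\nu)$ are at most $\mathbb E^*\{(1-\nu)^2\}$, which proves the first two bounds in (8). By (5),

$$
\operatorname{var}^*(\beta)-1=z^2\operatorname{var}^*(\nu)-\mathbb E^*(1-\nu).
$$

Since $K\ge\mathbb E(U)>1$, the right side is a difference of two numbers in $[0,K^2/z^2]$. This proves the third bound. ∎

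### Proof of Theorem 2

Writing $\overline\varepsilon_{k,j}$ for the group means of the errors, we have

$$
\frac{n-g}{n}\,\widehat\sigma_N^2
=\frac1{nM}\sum_{i,j}\varepsilon_{i,j}^2-\frac1{nM}\sum_{j=1}^M\sum_{k=1}^g n_k\overline\varepsilon_{k,j}^{\,2}.
$$

The first term on the right has mean $\sigma_0^2$ and variance at most $A_0/(nM)$. The subtracted term is nonnegative with mean $g\sigma_0^2/n$. Hence $\widehat\sigma_N\xrightarrow{\mathrm p}\sigma_0$. Also, $\overline Y_{k,j}-\overline Y_{g,j}$ has mean $\beta_{k,j,0}$ and variance $\sigma_0^2(1/n_k+1/n_g)=O(n_k^{-1})$. Therefore

$$
z=\sqrt{n_k}\,\beta_{k,j,0}/\widehat\sigma_N+O_p(1).
$$

If $\beta_{k,j,0}=0$, then (5) gives $|\widehat\beta^*|\le|z|=O_p(1)$, so Zcut does not diverge.

If $\beta_{k,j,0}\ne0$, then $z/\sqrt{n_k}$ has a nonzero limit in probability. Thus $z^{-2}=O_p(n_k^{-1})$, and (8) gives all three rates. In particular, $\operatorname{var}^*(\beta)\xrightarrow{\mathrm p}1$ and $\mathbb E^*(\nu)\xrightarrow{\mathrm p}1$. By (5), $|\widehat\beta^*|/\sqrt{n_k}$ then has a positive limit in probability, so $|\widehat\beta^*|\xrightarrow{\mathrm p}\infty$. ∎

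### Proof of Theorem 3

Because $1/\nu=1+1/\gamma$, the two rules disagree exactly when $\widehat\beta$ lies in

$$
D=\{x:C\le|x|<C+C/\gamma\},
$$

a set of length $2C/\gamma$. On this set the $Z$-test selects the effect and Zcut does not. Thus $R-R^*$ is the sum of $\mathbb P(\widehat\beta\in D)$ over the zero effects in $\mathscr A$, minus the corresponding sum over the nonzero effects.

For a zero effect, $\widehat\beta$ has the Student $t$ distribution with $(n-g)M$ degrees of freedom. Here $\gamma=1$, so $D\subset[-2C_2,2C_2]$, where the density is at least $h$. Hence $\mathbb P(\widehat\beta\in D)\ge2hC$.

For a nonzero effect, $\widehat\beta=W/S$, where $S=\widehat\sigma_N/\sigma_0$ and $W$ is an independent $\mathrm N(m,1)$ variable for some $m$. With $\phi$ the standard normal density, the density of $\widehat\beta$ at $x$ is $\mathbb E\{S\phi(xS-m)\}$. This is less than $1/2$, because $\phi<1/2$ and $\mathbb E(S)\le\{\mathbb E(S^2)\}^{1/2}=1$. Hence $\mathbb P(\widehat\beta\in D)\le C/\gamma=hC/p$.

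There are $s$ zero effects and at most $p$ nonzero effects in $\mathscr A$, so $R-R^*\ge2shC-hC$. ∎

## REFERENCES

Abrahamsen, T., and Hobert, J. P. (2017), "Fast Monte Carlo Markov Chains for Bayesian Shrinkage Models With Random Effects," arXiv:1711.06808.

Awadelkarim, E., Bolin, D., Jin, X., Simas, A. B., and Wallin, J. (2026), "Geometric Ergodicity of Gibbs Samplers for Linear Latent Models With GIG Variance Mixtures," arXiv:2602.07944.

Dawid, A. P. (1973), "Posterior Expectations for Large Observations," *Biometrika*, 60, 664–667.

Ishwaran, H., and Papana, A. (2008), "Orthogonalized Smoothing for Rescaled Spike and Slab Models," *IMS Collections*, 3, 267–281.

Ishwaran, H., and Rao, J. S. (2005a), "Spike and Slab Gene Selection for Multigroup Microarray Data," *Journal of the American Statistical Association*, 100, 764–780.

——— (2005b), "Spike and Slab Variable Selection: Frequentist and Bayesian Strategies," *The Annals of Statistics*, 33, 730–773.

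Kulkarni, R., DasGupta, A., and Vidakovic, B. (2026), "Horseshoe-Type Shrinkage From Ratio-Generated Priors," arXiv:2611.33330.

O'Hagan, A. (1979), "On Outlier Rejection Phenomena in Bayes Inference," *Journal of the Royal Statistical Society*, Ser. B, 41, 358–367.

Pericchi, L. R., and Smith, A. F. M. (1992), "Exact and Approximate Posterior Moments for a Normal Location Parameter," *Journal of the Royal Statistical Society*, Ser. B, 54, 793–804.
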